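# Optimal Generalized PageRank for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized PageRank expands a few labelled vertices into a community by weighting random walks of different lengths. Its optimal weights are unknown even on the stochastic block model. We determine them with the centering operation that Mai and Couillet introduced for semi-supervised regularization. On two-block graphs of large degree, the optimum is a centered PageRank whose damping factor far exceeds one. We give its exact risk, its extension to several blocks, and the sharp walk length at which a single seed becomes informative. On graphs of bounded degree, we find the optimal weights for non-backtracking walks and prove that, under Fisher's criterion, ordinary walks must be exponentially longer to be informative.

## 1. Introduction

Many learning tasks on networks start from a handful of examples of one community and ask for its other members. The standard approach runs a random walk from these seeds and ranks the vertices by a weighted sum of landing probabilities. Geometric weights give personalized PageRank, and Poisson weights give the heat kernel (Chung, 2007). Leaving the weights free gives *generalized PageRank*, which also serves as the propagation step of graph neural networks (Chien et al., 2021).

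Which weights are best? Kloumann, Ugander and Kleinberg (2017) posed this question on the stochastic block model. They showed that PageRank is the rule obtained from the class means of the landing probabilities. In simulations, however, Fisher's discriminant, which also uses the covariances, did far better and appeared to work down to the detection threshold. They asked for the joint law of the landing probabilities, for a treatment of sparse graphs, and whether non-backtracking walks do better. Li, Chien and Milenkovic (2019) asked again for provably optimal weights. They proposed *inverse PageRank* by estimating the variances and neglecting the correlations.

The difficulty is that landing probabilities are nearly constant over the graph. The class information lies in small, strongly correlated fluctuations. Mai and Couillet (2021) met the same obstacle in kernel graphs of high dimensional data. They removed the constant direction from the weight matrix and magnified the remainder through a resolvent. We show that this idea gives the optimal weights.

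Section 2 states the problem, and Section 3 introduces centered PageRank. Section 4 proves its optimality on graphs of large degree, locates the walk length needed with few seeds, and identifies the joint law of the landing probabilities. Section 5 treats bounded degrees. Related work is discussed in Section 6, and the proofs are in the appendices.

*Notations.* The vector of ones is $1_n$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change between lines. Limits of random quantities are in probability as $n\to\infty$. We write $\mu$ for the semicircle law on $[-2,2]$ and $\|g\|_\mu$ for the $L^2(\mu)$ norm. The orthonormal polynomials of $\mu$ are $U_0=1$, $U_1=t$ and $U_{k+1}=tU_k-U_{k-1}$.

## 2. Background

### 2.1 Generalized PageRank Method

Let $A$ be the adjacency matrix of a graph on $n$ vertices, $D$ its degree matrix, and $T=D^{-1}A$. Let $s$ be the indicator of the seed set. Start a walk at a seed chosen in proportion to its degree. By reversibility, the probability of landing at $v$ after $k$ steps, divided by the degree of $v$, is proportional to $(T^ks)_v$. As in Li et al. (2019), we use degree-normalized probabilities. A *score of length $K$* is a vector
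$$y=\sum_{k=0}^K\gamma_kT^ks,\qquad \gamma_k\in\mathbb R .$$

Let $f$ be the indicator of the target community, standardized to mean zero and variance one. The *risk* of $y$ is
$$\mathcal R(y)=\min_{a,a'\in\mathbb R}\frac1n\|a1_n+a'y-f\|^2=1-\operatorname{corr}(y,f)^2 .$$
Fisher's ratio of between-class to within-class variance equals $(1-\mathcal R)/\mathcal R$, so minimizing the risk is Fisher's discriminant problem. We write $\hat R_K$ for the minimum risk over all scores of length $K$. In this minimum the weights may depend on the graph and even on the true communities.

### 2.2 Block Model

**Assumption 1.** The vertices form $q$ blocks of fixed proportions $\rho_1,\dots,\rho_q>0$. Edges are independent, with probability
$$p+B_{ab}\sqrt{p(1-p)/n}$$
between blocks $a$ and $b$. Here $p\le1/2$, and $B$ is a fixed symmetric matrix with $\sum_bB_{ab}\rho_b=0$. The target is the first block, of proportion $\rho=\rho_1<1$. The seeds are $n_s\ge1$ of its vertices, chosen uniformly, with $\eta=n_s/(\rho n)\le1/2$.

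In this scaling, classification is neither trivial nor hopeless. The condition on $B$ gives all blocks the same mean degree $d=np$, so that degrees do not reveal the answer.

Let $\mathbf B$ be the $n\times n$ matrix with entry $B_{ab}/n$ between vertices of blocks $a$ and $b$. Let $\lambda_j$ be its distinct eigenvalues on whose eigenspaces $f/\sqrt n$ has a nonzero projection. Let $w_j$ be the squared norms of these projections, so that $\sum_jw_j=1$. The centered seed vector is
$$x=\frac{s-\rho\eta1_n}{\sqrt{\rho\eta(1-\eta)}}=\sqrt\tau f+\zeta,\qquad \tau=\frac{\eta(1-\rho)}{1-\eta}, \tag{1}$$
where $\|\zeta\|^2=n$ and $\zeta$ is orthogonal to all block-constant vectors.

We call the model *homogeneous* if $\mathbf B$ acts as one scalar $\lambda\neq0$ on the block-constant vectors of mean zero. This covers all two-block models under Assumption 1, as well as the planted partition with $q$ equal blocks. For two equal blocks with edge probabilities $p_{\rm in}$ and $p_{\rm out}$,
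$$\lambda=\kappa\theta,\qquad \kappa=\sqrt{\frac d{1-p}},\qquad\theta=\frac{p_{\rm in}-p_{\rm out}}{p_{\rm in}+p_{\rm out}},$$
and $|\lambda|=1$ is the Kesten–Stigum detection threshold. The weights proposed so far are $\gamma_k=\theta^k$ (Kloumann et al., 2017) and $\gamma_k=\theta^{-k}$ (Li et al., 2019).

## 3. PageRank with Centered Transitions

### 3.1 Problem Identification

Let $\pi$ be the stationary law of the walk, and let $\hat T=T-1_n\pi^{\mathsf T}$. For $k\ge1$,
$$T^ks=(\pi^{\mathsf T}s)1_n+\hat T^ks .$$
The first term is useless for ranking, yet it is what confines the damping factor of PageRank below one. The second term holds all the information, and $\|\hat T\|=O(d^{-1/2})$ on graphs of large degree. With classical weights, each further step therefore loses a factor $\sqrt d$. The score then reduces to counting the seeds among the neighbours of a vertex.

### 3.2 Proposition of the Method

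Once the constant direction is removed, the damping factor can be of order $\sqrt d$. We define *centered PageRank* by
$$y_\alpha=(I_n-\alpha\hat T)^{-1}x .$$
When the spectral radius of $\alpha\hat T$ is below one, it is the limit of the iteration $y\leftarrow x+\alpha\,(Ty-(\pi^{\mathsf T}y)1_n)$. Each step costs as much as a step of PageRank.

Appendix A shows that $d\hat T$ is close to $PAP$, where $P=I_n-1_n1_n^{\mathsf T}/n$. Thus $y_\alpha$ is essentially the centered resolvent of Mai and Couillet, without their clamping of the labelled scores.

### 3.3 Viewpoint of Graph Filtering

Up to an additive constant, the scores of length $K$ are the vectors $g(\kappa\hat T)x$ with $g$ a polynomial of degree at most $K$. By (1), a good filter $g$ passes $f$ and rejects $\zeta$. The spectral measure of $\zeta$ will be shown to approach $\mu$, and that of $f$ to approach
$$\nu=h\,\mu+\sum_{|\lambda_j|>1}w_j(1-\lambda_j^{-2})\,\delta_{\lambda_j+1/\lambda_j},\qquad h(t)=\sum_j\frac{w_j}{1+\lambda_j^2-\lambda_jt}.$$
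This leads to the functional
$$J(g)=\int(\sqrt\tau g-1)^2\,d\nu+\int g^2\,d\mu .$$

## 4. Performance Analysis

Throughout this section, Assumption 1 holds with $d\ge\log^2n$. We set $K_0=d^{1/600}$; this exponent has not been optimized.

### 4.1 Optimal Weights

Define
$$R_K=\min_{\deg g\le K}J(g),\qquad R_*=\int\frac h{1+\tau h}\,d\mu,\qquad g_*=\frac{\sqrt\tau\,h}{1+\tau h}.$$

**Theorem 1.**

1. *For any number of seeds, $\hat R_K\ge R_*-o_P(1)$ simultaneously for all $K\le K_0$.*
2. *Let $\eta$ be fixed. Then $\hat R_K\to R_K$ for each fixed $K$, and $R_K\downarrow R_*$ as $K\to\infty$.*
3. *The unique minimizer of $J$ on $L^2(\mu+\nu)$ is $g_*$, and $J(g_*)=R_*$. If the numbers $\lambda_j+1/\lambda_j$ with $\lambda_j\ne0$ take $r$ distinct values, then*
$$g_*(t)=c_0+\sum_{i=1}^r\frac{c_i}{1-t/t_i},\qquad c_1,\dots,c_r>0,\quad t_i\in\mathbb R\setminus[-2,2].$$

Apart from a multiple of the seed vector, the optimal filter is therefore a positive combination of $r$ centered PageRanks, with damping factors $\kappa/t_i$. Since it is rational, it is never a heat kernel. In the homogeneous model one PageRank suffices.

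**Corollary 2.** *In the homogeneous model with fixed $\eta$,*
$$R_0=\frac1{1+\tau},\qquad R_K=\frac1{1+\tau+\lambda^2(1-R_{K-1})},$$
$$R_*=\frac2{1+\lambda^2+\tau+\sqrt{(1+\lambda^2+\tau)^2-4\lambda^2}} .$$
*For the damping factor*
$$\alpha_*=\frac{\kappa\lambda}{1+\lambda^2+\tau},$$
*the iteration of Section 3.2 converges with probability tending to one, and $\mathcal R(y_{\alpha_*})\to R_*$. In contrast, any weights with $|\gamma_k|\le C^k|\gamma_1|$ for all $k\ge1$ have risk at least $R_1-o_P(1)$.*

The last statement covers PageRank with any damping factor below one and the heat kernel with bounded time. The loss can be large: for $\lambda=2$ and $\tau=0.01$, we have $R_1\approx0.95$ and $R_*\approx0.25$.

For two equal blocks,
$$\alpha_*=\frac1\theta\cdot\frac{\lambda^2}{1+\lambda^2+\tau}.$$
Inverse PageRank is thus the strong-signal limit of the optimum.

### 4.2 Learning from Few Seeds

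The experiments of Kloumann et al. use a single seed. The next theorem covers this case.

**Theorem 3.** *Let $q=2$, $1\le n_s=o(n)$ and $K\le K_0$. If $|\lambda|\le1$, then $\hat R_K\to1$. If $|\lambda|>1$, set*
$$K_*=\frac{\log(n/n_s)}{2\log|\lambda|}.$$
*Then, for every fixed $\delta>0$,*
$$\hat R_K\to\begin{cases}1&\text{if }K\le(1-\delta)K_*,\\ \lambda^{-2}&\text{if }K\ge(1+\delta)K_*.\end{cases}$$
*In the second case the limit is attained by $U_K(\kappa\hat T)x$.*

Once $d$ exceeds a fixed power of $\log n$, the second range is nonempty for every number of seeds. Landing probabilities from one seed then reach the detection threshold, as the simulations suggested. Note that the risk does not see the sign of a score, which may be random when the number of seeds is bounded.

### 4.3 Statistical Characterization

Using $\int U_k\,d\nu=\sum_jw_j\lambda_j^k$ (see Appendix A) and $U_kU_l=\sum_{i=0}^{\min(k,l)}U_{k+l-2i}$, we can write
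$$J\Big(\sum_ka_kU_k\Big)=1-2a^{\mathsf T}b+a^{\mathsf T}\Gamma a,$$
where
$$b_k=\sqrt\tau\sum_jw_j\lambda_j^k,\qquad \Gamma_{kl}=\delta_{kl}+\tau\sum_jw_j\sum_{i=0}^{\min(k,l)}\lambda_j^{k+l-2i}. \tag{2}$$
The vectors $N_k=U_k(\kappa\hat T)x$, $0\le k\le K$, are an invertible affine transformation of the landing probabilities. Their joint law is as follows.

**Proposition 4.** *Fix $\eta$ and $K$. For a vertex $v$ of given block and seed status, $(N_k(v))_{k=1}^K$ converges in law to a Gaussian vector with means $\sqrt\tau(\mathbf B^kf)_v$ and covariances $\Gamma_{k-1,l-1}$. The limits at finitely many distinct vertices are independent.*

The covariance is the same in every block. In the homogeneous model the means are $\sqrt\tau\lambda^kf_v$, so the Bayes rule for non-seed vertices under the limit law is linear. This explains why the quadratic discriminant of Kloumann et al. gained almost nothing over the linear one.

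The Bayes rule is equivalent to observing $f_v$ in Gaussian noise of variance $1/\beta$, with $\beta=\lambda^2(1-R_{K-1})$. Take two equal blocks with $|\lambda|>1$, and let $K\to\infty$ and then $\eta\to0$. Then $\beta\to\lambda^2-1$.

Optimal inference from the whole graph corresponds instead to the largest solution of $\beta=\lambda^2\,\mathbb E\tanh(\beta+\sqrt\beta Z)$, with $Z$ standard normal (Deshpande et al., 2017). That solution is strictly larger, because $\mathbb E\tanh(\beta+\sqrt\beta Z)>\beta/(1+\beta)$. Landing probabilities therefore reach the optimal threshold but not the optimal accuracy.

## 5. Sparse Graphs

Let now $d>1$ be fixed, with $d+\sqrt dB_{ab}>0$ for all $a,b$. In this section the weights and $\eta$ are fixed, and risks denote limits as $n\to\infty$.

Let $A^{(k)}_{vv'}$ count the non-backtracking walks of length $k$ from $v$ to $v'$. A *non-backtracking score* is a vector $\sum_{k\le K}\gamma_kA^{(k)}x$. The centering of $x$ matters here too, since $A^{(k)}1_n$ fluctuates from vertex to vertex.

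**Theorem 5.** *For every such $d$, the least risk of a non-backtracking score of length $K$ is $R_K$. In the homogeneous model, the weights $\gamma_k=(\lambda R_*/\sqrt d)^k$ have risk tending to $R_*$ as $K\to\infty$.*

Non-backtracking walks thus lose nothing to sparsity. Ordinary walks do. To compare the two, let $\mathcal R_\pi$ be one minus the squared correlation with $f$ when vertices are weighted by the stationary law $\pi$. Put $\Lambda=\max_j|\lambda_j|$.

**Theorem 6.**

1. *If $\Lambda>1$, there is $c>0$ such that, for all small $\eta$, some non-backtracking score of length $\log(1/\eta)/(2\log\Lambda)+O(1)$ has $\mathcal R_\pi\le1-c$.*
2. *Whatever the value of $\Lambda$, for every $\delta>0$ there is $a>0$ such that, for all small $\eta$, every ordinary score of length at most $\eta^{-a}$ has $\mathcal R_\pi\ge1-\delta$. This remains true if the risk is computed on the giant component alone.*

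Under Fisher's criterion, counting non-backtracking walks is therefore better by an exponential factor in length. The reason is that a sparse graph contains small trees whose eigenvalues fill $(-1,1)$ at a polynomial rate. No short filter can amplify the signal without amplifying the noise on these trees.

## 6. Related Methods

Besides the two papers that posed the problem, Chen, Zhang and Rohe (2020) relate PageRank to a linear discriminant in the population block model. Banerjee, Deka and Olvera-Cravioto (2023) tune its damping factor on sparse directed models. Ghandali (2026) observes that the matched filter for path counts has weights $(\lambda/\sqrt d)^k$ and that PageRank discounts long walks too heavily. The extra factor $R_*^k$ in Theorem 5 accounts for the correlations between lengths. To our knowledge, none of these works determines the optimum over all weights.

Several of our ingredients are known. The outliers and spectral measures of spiked matrices are described by Benaych-Georges and Nadakuditi (2011) and Noiry (2021). For one spike in rotationally invariant noise, a filter equivalent to $g_*$ appears as the matrix denoiser of Dudeja, Liu and Ma (2024). The recursion in Corollary 2 is the state evolution of linear message passing. Section 4 adds the treatment of the random walk itself, of several blocks, of data-dependent weights of growing length, and of seed sets down to one vertex.

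It is also known that non-backtracking walks reach the threshold, while localized eigenvectors spoil the usual spectral methods (Krzakala et al., 2013; Bordenave et al., 2018). Finite trees are a known source of dense atoms in sparse spectra (Salez, 2015). Theorem 6 rests on a quantitative form of this density, which turns the obstruction into a lower bound for every choice of weights.

## 7. Concluding Remarks

Centering removes the only reason for keeping the damping factor below one, and the optimal weights lie in the range that it opens.

The results have limits. They assume equal expected degrees, and they do not cover degrees that diverge more slowly than $\log^2n$. The lower bound of Theorem 1 stops at length $K_0$. Theorem 6 concerns Fisher's criterion and not the misclassification rate. The exact optimal weights for ordinary walks at bounded degree remain unknown.

## Appendix A. Spectral Measures of the Centered Walk

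Let $m(z)=\int(z-t)^{-1}d\mu(t)$, so that $m+1/m=z$ and $|m|\le1$. For real $\lambda$, let $\nu_\lambda$ be the probability measure with Stieltjes transform $m/(1-\lambda m)$. By Stieltjes inversion, it has density $(1+\lambda^2-\lambda t)^{-1}$ with respect to $\mu$. When $|\lambda|>1$, it also has an atom of mass $1-\lambda^{-2}$ at $\lambda+1/\lambda$. Thus $\nu=\sum_jw_j\nu_{\lambda_j}$ and $\nu_0=\mu$. The expansion
$$(z-t)^{-1}=\sum_{k\ge0}m^{k+1}U_k(t), \tag{3}$$
valid for large $z$, gives $\int U_k\,d\nu_\lambda=\lambda^k$.

Set $e=1_n/\sqrt n$ and
$$X=\frac{A-\mathbb EA}{\sqrt{d(1-p)}},\qquad M_0=X+\mathbf B,\qquad M=\kappa D^{1/2}\hat TD^{-1/2}.$$
With $\xi=d^{-1/2}$, we have $|X_{ij}|\le2\xi$ and $\mathbb EX_{ij}^2=(1+O(\xi))/n$ for $i\ne j$. For such matrices, $\|X\|\le2+o_P(1)$ whenever $d/\log n\to\infty$ (Benaych-Georges, Bordenave and Knowles, 2020).

**Lemma 7.** *Let $d\ge\log^2n$ and fix $L$. Let $u,v$ be deterministic unit vectors with $\mathbf Bu=\lambda u$. With probability tending to one, $\|M-PM_0P\|\le Cd^{-1/4}$, and*
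$$\Big|u^{\mathsf T}\varphi(M_0)v-u^{\mathsf T}v\int\varphi\,d\nu_\lambda\Big|\le Cd^{-1/80}\operatorname{Lip}(\varphi)$$
*for all Lipschitz $\varphi$ supported in $[-L,L]$. If $u,v\perp e$, the same bound holds for $PM_0P$ and for $M$.*

*Proof.* Take $z=t+i\varepsilon$ with $|t|\le L$ and $\varepsilon=d^{-1/40}$.

*Step 1: the noise.* We use the standard entrywise expansion of $G=(z-X)^{-1}$. For a pair $i\ne j$, let $G^\circ$ be the resolvent with $X_{ij}$ set to zero, and write $[y]=|y_i|+|y_j|$. With $e_i$ the coordinate vectors,
$$Gv-G^\circ v=X_{ij}\big((Gv)_jG^\circ e_i+(Gv)_iG^\circ e_j\big).$$
Hence $[Gv-G^\circ v]\le C\xi\varepsilon^{-1}[Gv]$, and $[G^\circ v]$ is comparable to $[Gv]$. Replace $G$ by $G^\circ$ on the right, integrate over the independent variable $X_{ij}$, and replace back. This yields
$$\mathbb E|u^{\mathsf T}(G-G^\circ)v|^2\le\frac Cn\mathbb E\Big(|(Gu)_i(Gv)_j|^2+|(Gu)_j(Gv)_i|^2+\frac{\xi^2}{\varepsilon^2}[Gu]^2[Gv]^2\Big),$$
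$$\mathbb E\,X_{ij}(Gv)_j=\frac1n\mathbb E\big(G_{jj}(Gv)_i+G_{ij}(Gv)_j\big)+O\Big(\frac\xi{n\varepsilon^2}\Big)\mathbb E\big([Gv]\big).$$

Sum the first bound over pairs, using $\|G\|\le1/\varepsilon$. The Efron–Stein inequality gives $\operatorname{Var}(u^{\mathsf T}Gv)\le C\xi^2\varepsilon^{-6}$. Next insert the second bound into $zG=I+XG$. With $\bar m=\mathbb E\operatorname{tr}G/n$, the variance bound then gives
$$(z-\bar m)\,\mathbb E\,u^{\mathsf T}Gv=u^{\mathsf T}v+O(\xi\varepsilon^{-4}).$$
Averaging over $u=v=e_i$ shows that $(\bar m-m)(\bar m-1/m)=O(\xi\varepsilon^{-4})$. Since $\operatorname{Im}\bar m<0$ and $\operatorname{Im}(1/m)\ge\varepsilon$, we get $|\bar m-m|\le C\xi\varepsilon^{-5}$. Therefore, for any deterministic unit vectors,
$$\mathbb E|u^{\mathsf T}Gv-m\,u^{\mathsf T}v|\le C\xi\varepsilon^{-6}.$$

*Step 2: the signal.* The resolvent $G_0=(z-M_0)^{-1}$ satisfies $G_0=G+G\mathbf BG_0$, and $\mathbf B$ has rank less than $q$. By Step 1,
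$$(1-\lambda m)\,u^{\mathsf T}G_0v=m\,u^{\mathsf T}v+O_{L^1}(\xi\varepsilon^{-7}).$$
Since $|1-\lambda m|\ge|m|\varepsilon\ge c\varepsilon$,
$$u^{\mathsf T}G_0v=\frac{m}{1-\lambda m}\,u^{\mathsf T}v+O_{L^1}(\xi\varepsilon^{-8}).$$

*Step 3: the centering.* Let $G_P=(z-PM_0P)^{-1}$ and $u,v\perp e$. Then
$$u^{\mathsf T}(G_0-G_P)v=(u^{\mathsf T}G_0e)(e^{\mathsf T}M_0G_Pv),$$
which is $O_{L^1}(\xi\varepsilon^{-9})$ on the event $\|X\|\le3$. Moreover,
$$M=\kappa D^{-1/2}\Big(A-\frac{Aee^{\mathsf T}A}{e^{\mathsf T}Ae}\Big)D^{-1/2}.$$
The middle matrix annihilates $e$, so it equals $PAP-PAee^{\mathsf T}AP/e^{\mathsf T}Ae$. The last term has norm $O(1)$, because $\|PAe\|=O(\sqrt d)$. By Bernstein's inequality, all degrees are $d(1+O(d^{-1/4}))$ with probability tending to one. This proves the bound on $\|M-PM_0P\|$. The resolvents of these two matrices then differ by at most $Cd^{-1/4}\varepsilon^{-2}$.

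*Step 4: test functions.* Convolving $\varphi$ with the Poisson kernel of width $\varepsilon$ changes it uniformly by at most $C\sqrt\varepsilon\operatorname{Lip}(\varphi)$. The integral of the convolved function against a measure is, up to a universal factor, the integral of $\varphi(t)$ against the imaginary part of its Stieltjes transform at $t+i\varepsilon$. By Markov's inequality, the errors above, integrated over $|t|\le L$, are $o_P(\sqrt\varepsilon)$. As $\sqrt\varepsilon=d^{-1/80}$, the lemma follows. ∎

**Outliers.** In the homogeneous model, write $\mathbf B=\lambda\Phi\Phi^{\mathsf T}$, where $\Phi$ has $q-1$ orthonormal columns. The eigenvalues of $PM_0P=PXP+\mathbf B$ outside the spectrum of $PXP$ are the zeros of
$$\det\big(I-\lambda\Phi^{\mathsf T}(z-PXP)^{-1}\Phi\big).$$
Apply the proof of Lemma 7 with $X$ in place of $M_0$. It shows that this determinant tends to $(1-\lambda m(z))^{q-1}$, locally uniformly off $[-2,2]$. By Hurwitz's theorem, $M$ has $q-1$ eigenvalues tending to $\lambda+1/\lambda$ if $|\lambda|>1$. All its other eigenvalues have modulus at most $2+o_P(1)$.

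## Appendix B. Proofs of Theorem 1 and Corollary 2

### B.1 Main Idea

The functional $J$ can be minimized pointwise, and its minimizer makes no error at the outliers. For a lower bound we may therefore discard the spectrum outside $[-2,2]$. This is exactly the region where polynomials of growing degree are hard to control.

### B.2 Detailed Arguments

Condition on the seeds. For a vector $y$, put $\bar y_v=\sqrt{\pi_v}(y_v-\pi^{\mathsf T}y)$. This map removes constants and sends $g(\kappa\hat T)x$ to $g(M)\bar x$. Since $n\pi_v=1+O(d^{-1/4})$ uniformly,
$$\hat R_K=(1+o_P(1))\min_{\deg g\le K}\|g(M)\bar x-\bar f\|^2 .$$
The vectors $\bar f$ and $\bar\zeta$ are within $O(d^{-1/4})$ of $f/\sqrt n$ and $\zeta/\sqrt n$. Lemma 7 thus gives, up to errors $Cd^{-1/80}\operatorname{Lip}(\varphi)$,
$$\bar f^{\mathsf T}\varphi(M)\bar f=\int\varphi\,d\nu,\qquad\bar\zeta^{\mathsf T}\varphi(M)\bar\zeta=\int\varphi\,d\mu,\qquad\bar f^{\mathsf T}\varphi(M)\bar\zeta=0. \tag{4}$$

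*Part 1.* Let $\chi(t)=\min\{1,K_0^4(2-|t|)_+\}$, and let $\deg g\le K_0$. On $[-2,2]$ we have $|U_k|\le k+1$, so $g^2\le CK_0^3\|g\|_\mu^2$ there. In particular, $\int\chi g^2d\mu=(1-o(1))\|g\|^2_\mu$. By Markov's inequality for polynomials,
$$\operatorname{Lip}(\chi g^i)\le CK_0^7\|g\|_\mu^i,\qquad i=0,1,2 .$$
As $K_0^7d^{-1/80}\to0$, equation (4) yields, uniformly in $g$,
$$\begin{aligned}\|g(M)\bar x-\bar f\|^2&\ge(g(M)\bar x-\bar f)^{\mathsf T}\chi(M)(g(M)\bar x-\bar f)\\&\ge(1-o(1))\int\chi\,\big((\sqrt\tau g-1)^2h+g^2\big)\,d\mu-o(1).\end{aligned}$$
Now use the identity
$$(\sqrt\tau g-1)^2h+g^2=\frac h{1+\tau h}+(1+\tau h)(g-g_*)^2. \tag{5}$$
Since $\int(1-\chi)h\,d\mu\to0$, part 1 follows.

*Part 3.* At each atom of $\nu$, the function $h$ has a pole, so $g_*=1/\sqrt\tau$ there. Together with (5), this identifies the unique minimizer and the minimum.

The rational function $1+\tau h$ has $r$ simple poles, all of modulus at least 2, and a positive limit at infinity. It therefore has $r$ zeros. Moving away from the origin along either half-line, it tends to $+\infty$ just before each pole and to $-\infty$ just after. So it has a zero after each pole and before the next pole or infinity.

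These are all its zeros $t_1,\dots,t_r$. They are simple, and $t_ih'(t_i)>0$. The partial fraction expansion of $g_*=\tau^{-1/2}\big(1-(1+\tau h)^{-1}\big)$ then has coefficients $c_i=\tau^{-3/2}/(t_ih'(t_i))>0$.

*Part 2.* For fixed $K$, equation (4) and $\|M\|=O(1)$ show that the Gram matrix of the vectors $U_k(M)\bar x$ tends to $\Gamma\succeq I$. Their inner products with $\bar f$ tend to $b$. Hence $\hat R_K\to1-b^{\mathsf T}\Gamma^{-1}b=R_K$. Polynomials are dense in $L^2(\mu+\nu)$, so $R_K\downarrow R_*$. ∎

*Proof of Corollary 2.* Mark the objects in (2) by their largest index. In the homogeneous model,
$$b^{(K)}=(\sqrt\tau,\ \lambda b^{(K-1)}),\qquad\Gamma^{(K)}=b^{(K)}b^{(K)\mathsf T}+\operatorname{diag}(1,\Gamma^{(K-1)}).$$
The Sherman–Morrison formula gives the recursion. Also,
$$g_*(t)=\frac{\sqrt\tau}{1+\lambda^2+\tau-\lambda t},\qquad R_*=\frac1\lambda\,m\Big(\frac{1+\lambda^2+\tau}\lambda\Big),$$
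which is the stated value of $R_*$.

The pole of $g_*$ has modulus greater than $|\lambda|+1/|\lambda|$, which bounds the limiting spectral radius of $M$. The power series of $g_*(M)$ therefore converges geometrically. Since $y_{\alpha_*}$ is a multiple of $g_*(\kappa\hat T)x$, equation (4) gives $\mathcal R(y_{\alpha_*})\to R_*$.

Finally, suppose $|\gamma_k|\le C^k|\gamma_1|$. Then $\bar y$ is proportional to $\gamma_0\bar x+(\gamma_1/\kappa)(M\bar x+O(d^{-1/2}))$. The Gram matrix of $\bar x$ and $M\bar x$ has an invertible limit. Hence the risk is within $o_P(1)$ of that of a score of length one. ∎

## Appendix C. Proof of Proposition 4

We use a leave-out argument, as Mai and Couillet (2021) do for kernel graphs.

By Lemma 7, $e^{\mathsf T}M_0^kx=o_P(\sqrt n)$ for every $k$, and $\|\kappa\hat T-PM_0P\|\to0$. Hence $\|N_k-U_k(M_0)x\|=o_P(\sqrt n)$. Vertices of the same block and seed status are exchangeable and make up a positive fraction of the graph. It therefore suffices to study $U_k(M_0)x$.

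Its entries have bounded fourth moments. Indeed, expand $\mathbb E(M_0^kx)_v^4$ over four walks from $v$. Each distinct edge contributes $O(1/n)$, and $x$ is bounded. The number of vertices other than $v$ is at most the number of distinct edges, so the sum is $O(1)$.

Let $V$ be a finite set of vertices, and let $M'$ and $x'$ be $M_0$ and $x$ with $V$ removed. The Schur complement formula reads
$$(G_0x)_V=(G_0)_{VV}\big(x_V+(M_0)_{VV^c}(z-M')^{-1}x'\big).$$
Expand both sides in powers of $m$ by (3). Coordinate vectors are within $O(n^{-1/2})$ of $\ker\mathbf B$, so Lemma 7 gives $U_k(M_0)_{VV}\to0$ for $k\ge1$. Put $N'_k=U_k(M')x'$. For $v\in V$ and $k\ge1$, we obtain
$$(U_k(M_0)x)_v=\sum_{i\notin V}\mathbf B_{vi}N'_{k-1}(i)+\sum_{i\notin V}X_{vi}N'_{k-1}(i)+o_P(1).$$

The proof of Lemma 7 applies equally to $M'$. Thus the first sum tends to $\sqrt\tau(\mathbf B^kf)_v$, and $N_k'^{\mathsf T}N'_l/n\to\Gamma_{kl}$. Given $M'$, the second sum has independent centered terms, and these are also independent across $v\in V$. Its covariances tend to $\Gamma_{k-1,l-1}$, and the fourth moments of its terms add up to $O_P(1/d)$. Lyapunov's central limit theorem concludes the proof. ∎

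The same proof applies with $f$ in place of $x$. In the homogeneous model, it shows that for any fixed polynomial $g$, the entries $(g(\kappa\hat T)f)_v$ at finitely many vertices are asymptotically independent with laws
$$\mathcal N\Big(f_v\int g\,d\nu,\ \operatorname{Var}_\nu(g)\Big). \tag{6}$$

## Appendix D. Proof of Theorem 3

As $\tau\to0$, we have $R_*\to\int h\,d\mu=\min(1,\lambda^{-2})$. Theorem 1 therefore settles the case $|\lambda|\le1$ and gives the lower bound $\lambda^{-2}$ otherwise.

Let $|\lambda|>1$. Write the outlier of $M$ as $\hat\lambda+1/\hat\lambda$, with $\hat\lambda\to\lambda$. Let $\psi$ be its unit eigenvector, signed so that $\psi^{\mathsf T}\bar f\ge0$. By (4), $(\psi^{\mathsf T}\bar f)^2\to1-\lambda^{-2}$.

*Overlap with the seeds.* Since $\psi\perp(\sqrt{\pi_v})_v$,
$$\psi^{\mathsf T}\bar x=\sqrt{\frac{n_s}{n(1-\eta)}}\;W,\qquad W=\frac1{n_s}\sum_{v\text{ seed}}n\sqrt{\pi_v}\,\psi_v .$$
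Given the graph, the seeds are a uniform sample of the target block. Hence $W=O_P(1)$.

We also claim that $1/W=O_P(1)$. Passing to subsequences, there are two cases.

- If $n_s\to\infty$, then $W$ concentrates around its conditional mean, which tends to $\sqrt{(1-\lambda^{-2})(1-\rho)/\rho}>0$.
- If $n_s$ is constant, approximate $\psi\psi^{\mathsf T}\bar f$ by $g(M)\bar f$. Here $g$ is a polynomial close to one near $\lambda+1/\lambda$ and close to zero near $[-2,2]$. By (6) and exchangeability, $W$ has a Gaussian limit of variance $1/(n_s\lambda^2)>0$.

*Long walks.* We have $U_K(u+1/u)=\sum_{i=0}^Ku^{K-2i}$. The component of $U_K(M)\bar x$ along $\psi$ therefore has size at least $|\hat\lambda|^K|W|\sqrt{n_s/n}$. The remainder has norm at most $C(K+1)(1+o_P(1))^K$. For $K\ge(1+\delta)K_*$ the first component dominates. The squared correlation with $f$ then tends to $1-\lambda^{-2}$.

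*Short walks.* Let $y=g(M)\bar x$ with $\deg g\le K\le\min\{K_0,(1-\delta)K_*\}$. As in Appendix B, $\|y\|\ge(1-o(1))\|g\|_\mu$. Decompose
$$I=\chi(M)+\psi\psi^{\mathsf T}+Q,\qquad0\preceq Q\preceq I .$$
The three contributions to $\bar f^{\mathsf T}y$ are bounded as follows, uniformly in $g$.

- Since $h$ is bounded on $[-2,2]$, equation (4) gives $\bar f^{\mathsf T}\chi(M)y=\sqrt\tau\int\chi gh\,d\mu+o(\|g\|_\mu)=o(\|g\|_\mu)$.
- Expanding $g$ in the basis $U_k$ gives $|g(\hat\lambda+1/\hat\lambda)|\le C|\hat\lambda|^K\|g\|_\mu$. Hence $|\psi^{\mathsf T}y|\le C|\hat\lambda|^K|W|\sqrt{n_s/n}\,\|g\|_\mu=o_P(\|g\|_\mu)$.
- By (4), $\bar f^{\mathsf T}Q\bar f\to0$. Hence $\bar f^{\mathsf T}Qy=o_P(\|y\|)$.

The correlation of $y$ with $\bar f$ thus tends to zero, and $\hat R_K\to1$. ∎

## Appendix E. Proofs for Sparse Graphs

We use the standard local limit of the block model (see, e.g., Bordenave et al., 2018). The neighbourhood of a uniform vertex converges to a Poisson$(d)$ Galton–Watson tree with root $o$. Vertex averages of local functions of polynomial growth converge to their expectations on this tree.

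The blocks form a stationary reversible Markov chain along the tree, independent of its shape, with transitions $\rho_b(1+B_{ab}/\sqrt d)$. Target vertices are seeds independently with probability $\eta$. Hence, given the shape, $f$ and $\zeta$ are centered and
$$\mathbb Ef_vf_{v'}=\sum_jw_j\Big(\frac{\lambda_j}{\sqrt d}\Big)^{\operatorname{dist}(v,v')},\qquad\mathbb E\zeta_v\zeta_{v'}=\delta_{vv'},\qquad\mathbb Ef_v\zeta_{v'}=0. \tag{7}$$
Weighting vertices by $\pi$ gives the root one additional child. We write $\mathbb E'$ for the resulting expectation.

### E.1 Non-Backtracking Walks

Let $Z_k=d^{-k/2}\sum_{|v|=k}x_v$, where $|v|$ is the depth of $v$. This is the local limit of $d^{-k/2}A^{(k)}x$. Consider the pairs of vertices at depths $k$ and $l$ whose last common ancestor has depth $i$. Their expected number is $d^{k+l-i}$. Summing (7) over these pairs gives
$$\mathbb EZ_kZ_l=\Gamma_{kl},\qquad\mathbb EZ_kf_o=b_k .$$
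The least squares problem is therefore the one in (2), and its value is $R_K$.

In the homogeneous model, (3) gives $g_*=\sqrt\tau R_*\sum_k(\lambda R_*)^kU_k$. Since $R_*<\min(1,\lambda^{-2})$, this series converges uniformly on the support of $\mu+\nu$. Theorem 5 follows. ∎

With the additional child,
$$\mathbb E'Z_Kf_o=(1+1/d)\,b_K,\qquad\mathbb E'Z_K^2\le2\Gamma_{KK}+2\Gamma_{K-1,K-1}/d .$$
If $\Lambda>1$ and $K$ is even, the first quantity is at least $c\sqrt\tau\Lambda^K$. The second is at most $C(1+\tau\Lambda^{2K})$. Taking the least even $K$ with $\tau\Lambda^{2K}\ge1$ proves part 1 of Theorem 6. ∎

### E.2 Small Trees with Prescribed Eigenvalues

**Lemma 8.** *Let $\Omega\subset(-1,1)\setminus\{0\}$ be compact. For every $\omega\in\Omega$ and $\ell\ge1$, there is a rooted tree with at most $C\ell$ vertices and degrees at most $C$, where $C=C(\Omega)$, with the following property. Whenever two copies of it hang from a common vertex of a graph, $T$ has an eigenvector supported on these copies, with eigenvalue within $9^{-\ell}$ of $\omega$.*

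*Proof.* Assign a *value* to rooted forests by three rules. The empty forest has value zero. Values add under disjoint union. Joining a forest of value $\sigma\ne-\omega$ under a new root gives a tree of value
$$F(\sigma)=\omega-\frac1{\omega+\sigma}.$$

*The values are dense in $\mathbb R$.* By symmetry, assume $\omega>0$. A single vertex has value $a=\omega-1/\omega<0$. For large $k$, the values $F(ka)$ are distinct and tend to $\omega$. Choose two positive ones, $a'$ and $a''$, with arbitrarily small difference.

For large $N$, the sums $ia'+(N-i)a''$, $0\le i\le N$, form a progression of step $|a'-a''|$. It is longer than $|a|$ and lies arbitrarily far to the right. Adding multiples of $a$ proves density.

The value of a given forest is continuous in $\omega$ wherever it is defined. By compactness, there is one finite family $\mathcal F$ of forests such that, for each $\omega\in\Omega$, every interval of length $1/8$ in $[-11,11]$ contains the value of a member of $\mathcal F$.

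*Fast approximation.* We show by induction that every $t\in[-9,9]$ is within $9^{-\ell}$ of the value of a forest of size at most $C(\ell+1)$ and bounded degrees. The family $\mathcal F$ handles $\ell=0$.

For the inductive step, choose a member of $\mathcal F$ whose value $\sigma_0$ satisfies $\omega+\sigma_0-t\in[1/8,1/4]$. Then
$$t=\sigma_0+F(t'),\qquad t'=\frac1{\omega+\sigma_0-t}-\omega\in[3,9].$$
By induction, some forest has a value $\sigma'$ within $9^{-\ell}$ of $t'$. Since $\omega+t'\ge4$, we have $|F(\sigma')-F(t')|\le9^{-\ell}/12$. Join that forest under a new root and add the chosen member of $\mathcal F$. This completes the step.

*The eigenvector.* Apply the approximation with $t=-\omega$, and join the resulting forest under a root. Let $\sigma_u$ be the value of the forest below a vertex $u$. Define $\phi=1$ at the root and $\phi_u=\phi_{\operatorname{parent}(u)}/(\omega+\sigma_u)$ elsewhere.

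Count the edge by which the tree hangs in the degree of its root. Then, on the tree, $(\omega D-A)\phi$ vanishes except at the root. There it equals $\omega+\sigma_{\rm root}$, which has modulus at most $9^{-\ell}$. So the restriction of the symmetric matrix $D^{-1/2}AD^{-1/2}$ to the tree has an eigenvalue within $9^{-\ell}$ of $\omega$.

Place the corresponding eigenvector on one copy and its negative on the other. Their contributions cancel at the common vertex. Multiplying by $D^{-1/2}$ gives the required eigenvector of $T$. ∎

### E.3 Ordinary Walks

The operator $T$ is self-adjoint in $\ell^2(\pi)$, with spectrum in $[-1,1]$. By local convergence, the spectral measures of $f$ and $\zeta$ tend to probability measures $\nu_d$ and $\mu_d$. By (7), their cross measure tends to zero, neither limit depends on $\eta$, and
$$\int g\,d\mu_d=\mathbb E'\,g(T)_{oo}.$$
The score $g(T)x$ therefore has squared correlation
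$$1-\mathcal R_\pi=\frac{\tau\,(\int g\,d\nu_d)^2}{\tau\int g^2d\nu_d+\int g^2d\mu_d}. \tag{8}$$

Let $\Omega=\{t:\delta'\le|t|\le1-\delta'\}$ and $\Omega^+=\Omega\cup\{-1,0,1\}$. Choose $\delta'>0$ so small that the complement of $\Omega^+$ has $\nu_d$-mass at most $\delta/4$.

*A lower bound on $\mu_d$.* Take the eigenvector $\phi$ of Lemma 8 and a vertex at which $\deg(v)\phi_v^2$ is largest. The limit tree contains the two copies, with its root at that vertex, with probability at least $c^\ell$. Indeed, this prescribes a bounded number of children for each of $O(\ell)$ vertices. On this event, the spectral measure at the root gives mass at least $1/(C\ell)$ to the eigenvalue. Consequently,
$$\mu_d([\omega-\epsilon,\omega+\epsilon])\ge c\,\epsilon^{C}\qquad(\omega\in\Omega,\ 0<\epsilon\le1). \tag{9}$$
In addition, $\mu_d$ has an atom at $0$, from pairs of leaves with a common neighbour. It has atoms at $\pm1$, from isolated edges.

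*Conclusion.* Let $\deg g\le K$, with $K\ge1$. By Markov's inequality for polynomials, $|g|\ge\frac12\max_\Omega|g|$ on a subinterval of $\Omega$ of length $c/K^2$. Together with (9) and the three atoms, this gives
$$\max_{\Omega^+}|g|\le CK^C\Big(\int g^2d\mu_d\Big)^{1/2}.$$
Split the integral in the numerator of (8). Use this bound on $\Omega^+$ and the Cauchy–Schwarz inequality on its complement. We obtain
$$\sqrt{1-\mathcal R_\pi}\le C\sqrt\tau K^C+\sqrt\delta/2 .$$
Since $\tau\le2\eta$, the right side is at most $\sqrt\delta$ when $K\le\eta^{-1/(4C)}$ and $\eta$ is small.

Restricting to the giant component amounts to conditioning the tree to be infinite. This preserves (7), (9) and the atom at zero. The atoms at $\pm1$ are no longer needed, because $\nu_d$ then gives these points no mass. Indeed,
$$\int t^{2k}d\nu_d=\mathbb E'\sum_v(T^{2k})_{ov}\sum_jw_j(\lambda_j/\sqrt d)^{|v|}\longrightarrow0\qquad(k\to\infty),$$
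since $|\lambda_j|<\sqrt d$ and, on an infinite tree, the probability that the walk lies in a given finite set tends to zero. This completes the proof of Theorem 6. ∎

## References

- S. Banerjee, P. Deka and M. Olvera-Cravioto. PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699, 2023.
- F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.
- F. Chen, Y. Zhang and K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. *J. R. Stat. Soc. B*, 2020.
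- E. Chien, J. Peng, P. Li and O. Milenkovic. Adaptive universal generalized PageRank graph neural network. *ICLR*, 2021.
- F. Chung. The heat kernel as the pagerank of a graph. *PNAS*, 2007.
- Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.
- R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv preprint, 2024.
- S. Ghandali. Slow beats fast at the Kesten–Stigum threshold. arXiv:2610.08872, 2026.
- I. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. *PNAS*, 2017.
- F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.
- P. Li, E. Chien and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. *NeurIPS*, 2019.
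- X. Mai and R. Couillet. Consistent semi-supervised graph regularization for high dimensional data. *JMLR*, 2021 (arXiv, 2020).
- N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.*, 2021.
- J. Salez. Every totally real algebraic integer is a tree eigenvalue. *J. Combin. Theory Ser. B*, 2015.
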